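\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[algo2e,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\tilde{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Deterministic 2-Ruling Sets in $\ot(\log^{1/5} n)$ Massively Parallel Rounds\\ with Sublinear Local Memory and Linear Total Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a \textit{deterministic} algorithm that finds a $2$-ruling set of any graph with $n$ nodes, $m$ edges, and maximum degree $\Delta$ in $O(\log^{1/5}\Delta\cdot\log\log\Delta+(\log\log n)^2)$ rounds of the Massively Parallel Computation model. It uses $O(n^\delta)$ memory per machine, for any constant $0<\delta<1$, and $O(m+n)$ memory in total.
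For deterministic algorithms with this much memory per machine, the best exponent of $\log\Delta$ was $1/3$ with superlinear total memory (Ji, Kothapalli, Pemmaraju, and Singh, ICDCN 2025) and $1/2$ with linear total memory (Giliberti and Parsaeian, DISC 2024).
We also show that, with $O(m+n^{1+\eps})$ total memory, the $O(\log\log n)$ round bound of Pai and Pemmaraju (PODC 2022) still holds when the memory per machine is cut from $\ot(n)$ to $O(n/2^{\log^{3/4}n})$.
\end{abstract}

\section{Introduction}
Ruling sets have become a test case for derandomization in the Massively Parallel Computation (MPC) model.
An independent set $I$ of a graph is a \textit{2-ruling set} if no node is at distance more than $2$ from $I$. Replacing $2$ by $1$ gives a maximal independent set (MIS).
Pai and Pemmaraju~\cite{PP22} showed how to find a 2-ruling set deterministically in $O(\log\log n)$ rounds when each machine has $\ot(n)$ memory, and asked what can be done with strongly sublinear memory.
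Giliberti and Parsaeian~\cite{GP24} then lowered the round complexity for linear memory to $O(1)$, so the resource left to improve is memory.
With $O(n^\delta)$ memory per machine, they gave a deterministic algorithm that takes $O(\sqrt{\log\Delta}\cdot\log\log n)$ rounds and $O(m+n)$ total memory.
The fastest deterministic algorithm we know of in this regime is due to Ji, Kothapalli, Pemmaraju, and Singh~\cite{JKPS25}. It takes $O(\log^{1/3}\Delta\cdot\log\log\Delta+\log\log n)$ rounds and $O(m+n^{1+\eps})$ total memory.

Our main result (Theorem~\ref{thm:main}) is a \textit{deterministic} 2-ruling set algorithm for general graphs that takes
\[
O\big(\log^{1/5}\Delta\cdot\log\log\Delta+(\log\log n)^2\big)
\]
rounds, with $O(n^\delta)$ memory per machine and $O(m+n)$ total memory.
The exponent $1/5$ is also below the exponent $1/4$ of the best known \textit{randomized} algorithm with near-linear total memory, due to Kothapalli, Pai, and Pemmaraju~\cite{KPP20}.
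We do not reach the exponent $1/6$ that they obtain with randomness and $\ot(m+n^{1+\eps})$ total memory.

Our second result (Theorem~\ref{thm:loglog}) allows $O(m+n^{1+\eps})$ total memory and keeps the $O(\log\log n)$ round bound of~\cite{PP22}. It applies to all graphs if machines have $O(n/2^{\log^{3/4}n})$ memory, and to graphs with $\Delta\le 2^{O(\log^{3/4}n)}$ if they have $O(n^\delta)$ memory.
Hence, with the total memory used in~\cite{JKPS25}, the additive term in our main bound drops to $O(\log\log n)$.

We build on the scheme of Kothapalli and Pemmaraju~\cite{KP12}: find a dominating set that induces a sparse graph, and compute an MIS of that graph.
In MPC this scheme is accelerated by sampling for many iterations in advance~\cite{KPP20}. That is awkward to derandomize with a short seed, because a later sample has to hit sets that depend on the earlier samples.
Our first contribution is to avoid this dependence. We describe the sparsification as a deterministic process on \textit{fractional} weights that tolerates small errors. Every quantity we need to estimate is then fixed before any seed is chosen, so one seed can serve many iterations, and we round only at the end.
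Our second contribution is an explicit derandomization of the shattering behavior of Ghaffari's MIS algorithm~\cite{Gha16}, with seeds so short that many iterations can be fixed at once.

\subsection{The MPC Model}
In the MPC model~\cite{KSV10,GSZ11} the input is spread over machines that hold $S$ words of $O(\log n)$ bits each. A round consists of local computation followed by an exchange of messages, in which no machine sends or receives more than $S$ words. The \textit{total memory} is $S$ times the number of machines. Unless we say otherwise, $S=O(n^\delta)$ for an arbitrary constant $0<\delta<1$. This is the \textit{sublinear memory} regime.

Sorting, prefix sums, and aggregation by key take $O(1)$ deterministic rounds and linear total memory~\cite{GSZ11}. We use two standard consequences.
The first is \textit{graph exponentiation}~\cite{LW10,GU19}. In a graph of out-degree at most $D$, all nodes can learn their radius-$b$ balls in $O(1+\log b)$ rounds, provided that $(D+1)^{O(b)}$ words per node are available and fit on one machine.
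The second is \textit{seed search}, as in~\cite{CPS20,CDP20}. Suppose that a seed has at most $(\delta/4)\log n$ bits and its cost is a sum of terms, each of which some machine can evaluate. Every machine tabulates its total for every seed, and the tables are added along a tree of depth $O(1)$. This finds a cheapest seed in $O(1)$ rounds without additional machines.

\subsection{Other Related Work}
The constant-round linear memory algorithm of~\cite{GP24} derandomizes an algorithm of Cambus, Kuhn, Pai, and Uitto~\cite{CKPU23}.
With sublinear memory, Czumaj, Davies, and Parter~\cite{CDP20} compute an MIS deterministically in $O(\log\Delta+\log\log n)$ rounds. In~\cite{CDP21} they use a pseudorandom generator to do much better when $\Delta=2^{\log^{o(1)}n}$, where an entire execution of a local algorithm fits on a machine. This is the closest predecessor of our Lemma~\ref{lem:mis}.
Baumecker, Latypov, Maus, and Uitto~\cite{BLMU26} give a randomized $O(\log\log\log n)$-round 2-ruling set algorithm for arboricity $2^{\poly(\log\log n)}$.

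Several of our ingredients have appeared before.
Weights inversely proportional to degrees go back to Luby~\cite{Luby86} and Alon, Babai, and Itai~\cite{ABI86}.
Sparsifying a batch of iterations before exponentiation is due to Ghaffari and Uitto~\cite{GU19}, and sampling has been used to follow a fractional process in randomized algorithms for matching and allocation~\cite{GGKMR18,LMRS25}.
Our way of splitting a node into copies follows the replacement and zig-zag products~\cite{RVW02}, which were used in MPC by Assadi, Sun, and Weinstein~\cite{ASW19}.
Sampling in stages to save random bits appears in~\cite{CRSW13,CDP20,GP24}, and our shattering witnesses follow~\cite{BEPS16}.
Spending the memory freed by a shrinking graph on faster progress is an idea from~\cite{ASSWZ18}, also used in~\cite{FGG23}.

\subsection{Technical Preliminaries}
We need two kinds of explicit generators. The first is from Naor and Naor~\cite{NN93} and Alon, Goldreich, H{\aa}stad, and Peralta~\cite{AGHP92}.

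\begin{lemma}\label{lem:bias}
For all positive integers $N,k$ and all $0<\zeta<1$ there are explicit generators of a string $z\in\F_2^N$ with the following guarantees.
\begin{enumerate}
\item With a seed of $O(k+\log(1/\zeta)+\log\log N)$ bits, any $k$ coordinates of $z$ are within total variation distance $\zeta$ of uniform.
\item With a seed of $O(\log(N/\zeta))$ bits, $|\E[(-1)^{\langle z,w\rangle}]|\le\zeta$ for every nonzero $w\in\F_2^N$.
\end{enumerate}
\end{lemma}

\noindent
The second is the averaging sampler obtained from the extractor of Guruswami, Umans, and Vadhan~\cite{GUV09} through Zuckerman's correspondence~\cite{Zuc97}.

\begin{lemma}\label{lem:sampler}
For all positive integers $r,\ell$ and all $0<\eta<1$ there is an explicit map from seeds of $O(r+\ell)$ bits to lists of $\poly((r+\ell)/\eta)$ points of $\{0,1\}^r$ with the following property. For every $h\colon\{0,1\}^r\to[0,1]$, the average of $h$ over the list is within $\eta$ of the mean of $h$ with probability at least $1-2^{-\ell}$.
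\end{lemma}

\noindent
We also use Theorems 1.1 and 1.3 of Fischer, Giliberti, and Grunau~\cite{FGG23}.

\begin{lemma}\label{lem:fgg}
On a graph with at most $n$ nodes, $m$ edges, and arboricity at most $\rho$, where $\rho\ge2$, the following can be computed deterministically in sublinear memory MPC with $O(m+n)$ total memory:
\begin{enumerate}
\item in $O(\log\log n)$ rounds, an independent set such that deleting it and its neighbors leaves maximum degree $\poly(\rho)$;
\item in $O(\log\rho\cdot\log\log n)$ rounds, an MIS.
\end{enumerate}
\end{lemma}

\paragraph*{Notation:}
We write $\log$ for the binary logarithm. The letter $n$ always denotes the number of nodes of the input graph $G$, and we assume it is sufficiently large. Our subroutines work on an induced subgraph $H$ with $m_H$ edges. Degrees, the neighborhood $N(v)$, the closed neighborhoods $N^+(v)$ and $N^+(A)$, and the volume $\vol(A)=\sum_{v\in A}\deg(v)$ refer to $H$. We write $k_v$ for the least power of two that is at least $\deg(v)$. If $H$ has no isolated nodes, then $\sum_v k_v\le4m_H$.

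For node weights $p$ let $p(A)=\sum_{u\in A}p_u$. We call $p$ \textit{$a$-granular} if every nonzero weight is a power of two in $[2^{-a},1]$. We call $p$ \textit{$K$-sparse} if it comes with an orientation of the edges inside its support such that the out-neighborhood $\Out(u)$ of each node of the support has $p(\Out(u))\le K$.

We fix a constant $\gamma>0$ that is small enough in terms of $\delta$. A \textit{budget} is an integer $d$ with $\log\log n\le d\le\gamma\log n$. Constants hidden in $O(d)$ do not depend on $\gamma$. Therefore $2^{O(d)}$ words fit on a machine, and seeds of $O(d)$ bits can be searched.

\section{Deterministic Ruling Set Algorithm}
The construction has four parts: (i) we show how to thin out weights with a short seed, and use this to round a sparse fractional dominating set, (ii) we compute a sparse fractional set that dominates an endpoint of almost every edge, (iii) we find an independent set that dominates almost all of a low-degree graph, and (iv) we combine these into a step that shrinks the graph, and repeat it with a growing budget.

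\subsection{Thinning Weights with a Short Seed}
Thinning replaces many small weights by a few larger ones while nearly preserving the weight of a set. Given a parameter $\ell$, we say that a set $A$ \textit{deviates} in passing from $p$ to $\tilde p$ if
\[
|\tilde p(A)-p(A)|>\max\{p(A),1\}/\ell .
\]

\begin{lemma}\label{lem:thin}
Let $\ell\ge64$, $a$, and $s$ be integers with $8\log\ell\le s\le\min\{a,\ell\}$, and let $p$ be $(a+s)$-granular. From a seed of $O(\ell+\log\log n)$ bits we can generate $a$-granular weights $\tilde p$ such that any fixed set deviates with probability at most $2^{-2\ell}$. Each $\tilde p_u$ depends only on the seed, on $p_u$, and on the ID of $u$. Moreover, $\tilde p_u\le 2^sp_u$ and $\tilde p_u\le\max\{p_u,2^{-a}\}$.
\end{lemma}

\begin{proof}
Let $k=2\lceil6\ell/s\rceil$, so that $k\le\ell$ and $12\ell\le ks\le14\ell$. Give each ID $s$ bits from Lemma~\ref{lem:bias}(1), such that any $ks$ bits are within $\zeta=2^{-32\ell}$ of uniform. A node of weight $2^{-a-j}$, where $1\le j\le s$, gets weight $2^{-a}$ if its first $j$ bits are zero, and weight $0$ otherwise. All other nodes keep their weights.

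Fix a set $A$. Let $M=\max\{p(A),1\}$, let $A'$ be the nodes of $A$ with $0<p_u<2^{-a}$, and let $X=\sum_{u\in A'}(\tilde p_u-p_u)$.
Suppose first that the bits are uniform and independent. Expand $\E[X^k]$ and group the terms by the partition of the $k$ factors that records which of them belong to the same node. Partitions with a singleton part contribute $0$. For $i\ge2$ we have $\sum_{u\in A'}\E|\tilde p_u-p_u|^i\le M2^{-a(i-1)}$, so a partition with $j\le k/2$ parts contributes at most $M^j2^{-a(k-j)}\le M^k2^{-ak/2}$. There are at most $k^k$ partitions, which gives $\E[X^k]\le(kM2^{-a/2})^k$.

The expansion has $|A'|^k\le(M2^{a+s})^k$ terms. Each depends on at most $ks$ bits and has absolute value at most $2^{-ak}$. Using the generator therefore changes $\E[X^k]$ by at most $2\zeta(M2^s)^k$. Since $k\ell\le\ell^2\le2^{s/4}$ and $a\ge s$, Markov's inequality gives
\[
\Pr[|X|>M/\ell]\le(k\ell2^{-a/2})^k+2\zeta(\ell2^s)^k\le2^{-3\ell}+2^{1-4\ell}\le2^{-2\ell}.\qedhere
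\]
\end{proof}

We apply this lemma in stages. To go from $a$-granular to $a_0$-granular weights, where $8\log\ell\le a_0\le a=O(\ell)$, define $a_{j+1}=a_j+\min\{a_j,\ell\}$ and let $J$ be the first index with $a_J\ge a$. We pass through the granularities $a_J,a_{J-1},\dots,a_0$. The number of stages is $J=O(1+\log(a/a_0))=O(\log\ell)$. If $A$ deviates in no stage and $\ell$ is large, then its weight changes in total by at most
\begin{equation}\label{eq:drift}
\big((1+1/\ell)^J-1\big)\max\{p(A),1\}\le\max\{p(A),1\}/40 .
\end{equation}
Choosing the seed of each stage by seed search gives a deterministic rounding procedure.

\begin{lemma}\label{lem:round}
Let $a_0,a$ be integers with $8\log\log n\le a_0\le a\le\lceil\log n\rceil$. Let $p$ be $a$-granular and $K$-sparse on $H$, where $K\ge1$, and let $W$ be a set of nodes $v$ with $p(N(v))\ge1$. In $O(1+\log(a/a_0))$ rounds and with $O(n+m_H)$ total memory, we can deterministically find a set $Z$ such that:
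\begin{enumerate}
\item $H[Z]$ has an orientation with out-degree at most $2^{a_0+1}K$,
\item $|Z|\le2^{a_0+1}\max\{p(V(H)),1\}$, and
\item the nodes of $W$ with no neighbor in $Z$ have volume at most $n^{-\gamma}\vol(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\ell=\lfloor c\log n\rfloor$, with $c=c(\delta)>0$ so small that the seeds of Lemma~\ref{lem:thin} can be searched. In each of the $J$ stages we do three things. We thin the weights with a seed for which $V(H)$ does not deviate. We then zero the weight of each $u$ for which $\Out(u)$ deviated. Finally, we drop from $W$ each $v$ for which the weight of $N(v)$ has fallen below $1-3/\ell$ times its value at the start of the stage.

Throughout, the nodes remaining in $W$ have $p(N(v))\ge(1-3/\ell)^J\ge1/2$, and the nodes of positive weight have $p(\Out(u))\le(1+1/\ell)^JK\le2K$. Likewise, $\max\{p(V(H)),1\}$ at most doubles. Let $Z$ be the final support. Its nodes have weight at least $2^{-a_0}$, which gives the first two claims. Every node that was not dropped from $W$ has a neighbor in $Z$.

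It remains to choose the seeds so that little volume is dropped. Consider a stage that starts with weights $p$, and let $P_v$ be $p(N(v))$ rounded down to a power of two. The cost of a seed is
\[
\sum_{v\in W}\deg(v)\Big(\ind{N(v)\text{ deviates}}+\ell2^\ell\sum_{u\in N(v)}\frac{p_u}{P_v}\,\ind{\Out(u)\text{ deviates}}\Big).
\]
Suppose that $v$ is dropped although $N(v)$ does not deviate. Thinning took at most a $2/\ell$ fraction of the weight of $N(v)$, so zeroing took more than $P_v/\ell$. As $\tilde p_u\le2^\ell p_u$, the second term in the parentheses is then at least $1$. Thus the cost is an upper bound on the dropped volume.

By Lemma~\ref{lem:thin} the expected cost is at most $3\ell2^{-\ell}\vol(W)$. At least half of the seeds do not make $V(H)$ deviate, and the cheapest of them costs at most twice the expectation. All stages together drop volume at most $6J\ell2^{-\ell}\vol(W)\le n^{-\gamma}\vol(W)$.

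The cost is a linear combination of deviation indicators. Its coefficients do not depend on the seed and are computed by aggregation. Store the sets $N(v)$, $\Out(u)$, and $V(H)$ as consecutive lists, of total length $O(n+m_H)$. A machine can evaluate the indicator of any list that it holds completely. It holds parts of at most two other lists, and for these the tables of partial sums, one entry per seed, are added along trees. So a stage takes $O(1)$ rounds.
\end{proof}

\subsection{Simulating a Fractional Sparsification}
Let $H$ have no isolated nodes. Fix a budget $d$ and an integer $1\le\phi\le d$, and put
\[
f=2^\phi,\qquad b=\big\lceil3\sqrt{d/\phi}\,\big\rceil,\qquad R=f^b .
\]
Note that $b^2\phi=O(d)$. Call an edge $uv$ \textit{balanced} if $1/R\le k_u/k_v\le R$. We study the following $b$-step process, in which a node raises its weight $y_v$ until its load $\lambda_v$ is large:
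\begin{equation}\label{eq:process}
y_v^0=\frac1{k_v},\qquad
\lambda_v^i=\sum_{u:\,uv\text{ balanced}}y_u^i,\qquad
y_v^{i+1}=y_v^i\,g(\lambda_v^i),\qquad
g(\lambda)=\frac{f}{\min\{f,\max\{1,\lambda\}\}} .
\end{equation}
Weights and loads never decrease, and they grow by a factor of at most $f$ per step. In particular $y_v^i\le R/k_v$.

We say that $\tau\in\{0,\dots,b\}$ is a \textit{stopping time} of $v$ if both of the following hold: either $\tau=b$ or $\lambda_v^\tau\ge f$, and either $\tau=0$ or $\lambda_v^{\tau-1}\le4f$. By monotonicity the stopping times of $v$ form an interval, and each of them satisfies $y_v^\tau=y_v^b$.

The next lemma approximates the outcome of the process in far fewer than $b$ rounds. A node of high degree cannot sample a neighbor with only $O(d)$ random bits. We therefore give it a copy for each of its ports, and let the port number supply the missing bits.

\begin{lemma}\label{lem:simulate}
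In $O(\log d)$ rounds and with $O(n)+m_H2^{O(d)}$ total memory, we can deterministically compute for each node $v$ an index $\tau_v$ and a power of two $q_v\in[1/k_v,8R/k_v]$ with the following property. There is a set $B_0$ with $\vol(B_0)\le2^{-3d}(9R^2)^{-2}m_H$ such that, for every $v\notin B_0$, the index $\tau_v$ is a stopping time of $v$ and $2y_v^b\le q_v\le16y_v^b$.
\end{lemma}

\begin{proof}
Let $\theta=2^{-b-1}$ and $\eta=\theta/R^2$, and let $\ell$ be a sufficiently large constant multiple of $d$.

\smallskip\noindent\textit{Sampling ports.}
Take the generator of Lemma~\ref{lem:bias}(2) with $N=\lceil\log n\rceil$ and $\zeta=\eta2^{-\ell}$. Its seeds have $O(\ell)$ bits. Apply Lemma~\ref{lem:sampler} with accuracy $\eta/2$ to its seed space. A seed $\sigma$ of $O(\ell)$ bits then yields strings $z_1(\sigma),\dots,z_D(\sigma)$, where $D=\poly(\ell/\eta)$. We regard them as elements of $\F_2^a$, for any $a\le N$, by truncation. For every $h\colon\F_2^a\to[0,1]$, and for uniform $j\in\F_2^a$ and $\sigma$,
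\begin{equation}\label{eq:ports}
\Pr_{j,\sigma}\Big[\Big|\frac1D\sum_{e=1}^Dh(j+z_e(\sigma))-\E[h]\Big|>\eta\Big]\le2^{1-\ell}.
\end{equation}
Indeed, let $z$ be a random output of the generator. By Parseval's identity the function $j\mapsto\E_z[h(j+z)]$ has variance at most $\zeta^2$. It is therefore within $\eta/2$ of $\E[h]$ except with probability $4\zeta^2/\eta^2\le2^{-\ell}$. For each fixed $j$, the sampler estimates it within $\eta/2$ except with probability $2^{-\ell}$.

\smallskip\noindent\textit{The copies.}
The \textit{ports} of $v$ are the elements of $\F_2^{\log k_v}$, and we assign the edges at $v$ to distinct ports. Create a copy $(v,j,\sigma)$ for every port $j$ and every seed $\sigma$. For each $e\le D$ this copy looks at port $j+z_e(\sigma)$. If that port carries a balanced edge $uv$, whose port at $u$ is $j'$, then the copy \textit{reads} $(u,j',\sigma)$. For fixed $e$ this partial map on copies is injective. Hence each copy reads at most $D$ copies and is read by at most $D$ copies.

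A copy $c$ of $v$ follows the rule
\[
\hat y_c^0=\frac1{k_v},\qquad
\hat\lambda_c^i=\frac{k_v}{D}\sum_{c'\text{ read by }c}\hat y_{c'}^i,\qquad
\hat y_c^{i+1}=\hat y_c^i\,g(\hat\lambda_c^i),
\]
where the sum counts multiplicities. It reports $4\hat y_c^b$ rounded up to a power of two. It also reports the least $i<b$ with $\hat\lambda_c^i\ge2f$, or $b$ if there is none. We let $q_v$ and $\tau_v$ be the lower medians of these two reports over all copies of $v$. Since $1\le g\le f$, we have $q_v\in[1/k_v,8R/k_v]$.

There are $m_H2^{O(d)}$ copies, and $b\log(D+1)=O(b^2\phi+b\log\ell)=O(d)$. By graph exponentiation, each copy learns in $O(\log d)$ rounds the $2^{O(d)}$ copies that it can reach by $b$ reads. It then computes its reports locally. Exact rational arithmetic needs only $2^{O(d)}$ bits for this. The medians are found by sorting.

\smallskip\noindent\textit{Accuracy.}
For a port $j$ of $v$, define $h_v^i(j)=k_vy_u^i/R^2$ if $j$ carries a balanced edge $uv$, and $h_v^i(j)=0$ otherwise. This function has values in $[0,1]$ and mean $\lambda_v^i/R^2$. It is determined by the exact process~\eqref{eq:process}, so it does not depend on $\sigma$. Call $(v,j,\sigma)$ \textit{unlucky} if the event in~\eqref{eq:ports} occurs for $h_v^i$ for some $i<b$. At most a $b2^{1-\ell}$ fraction of all copies are unlucky.

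We claim that if a copy $c$ of $v$ reaches no unlucky copy by fewer than $i$ reads, where $i\le b$, then
\[
|\ln(\hat y_c^i/y_v^i)|\le(2^i-1)\theta .
\]
This is clear for $i=0$. For the step from $i$ to $i+1$, let $\lambda'$ be the value that $\hat\lambda_c^i$ would have if all copies read by $c$ held their exact weights. As $c$ is not unlucky, $|\lambda'-\lambda_v^i|\le\theta$. By induction, $\hat\lambda_c^i$ is within a factor $\exp((2^i-1)\theta)$ of $\lambda'$. Writing $\Lambda(\lambda)=\ln\max\{1,\lambda\}$, we get
\begin{equation}\label{eq:load}
|\Lambda(\hat\lambda_c^i)-\Lambda(\lambda_v^i)|\le2^i\theta .
\end{equation}
Since $\ln g=\ln f-\min\{\Lambda,\ln f\}$, the new error is at most $(2^i-1)\theta+2^i\theta$. This proves the claim.

Call a copy \textit{clean} if it reaches no unlucky copy by fewer than $b$ reads. For a clean copy all the errors above are at most $1/2<\ln2$. Its first report therefore lies in $[2y_v^b,16y_v^b]$, and by~\eqref{eq:load} its second report is a stopping time. Both conditions describe intervals, so the medians satisfy them whenever more than half of the copies of $v$ are clean. Let $B_0$ consist of the other nodes.

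An unlucky copy is reached by at most $(D+1)^b$ copies within $b$ reads, and the number of copies of $v$ is proportional to $k_v$. Hence
\[
\vol(B_0)\le\sum_{v\in B_0}k_v\le2(D+1)^b\,b2^{1-\ell}\cdot4m_H .
\]
The logarithm of $(D+1)^bR^4b$ is $O(d+\sqrt d\log\ell)$, with a constant independent of the ratio $\ell/d$. Making this ratio a large enough constant gives the stated bound.
\end{proof}

We now turn these estimates into sparse weights and repeat on the part of the graph that is not yet dominated. Here and below, $\Delta\ge2$ is an upper bound on the maximum degree.

\begin{lemma}\label{lem:fractional}
Let $x=\min\{d,\log\Delta\}$. In $O((1+x/\sqrt{d\phi})\log d)$ rounds and with $O(n)+m_H2^{O(d)}$ total memory, we can deterministically compute $\lceil\log n\rceil$-granular, $(70f^2+d)$-sparse weights $p$ on $H$ such that the nodes with $p(N(v))<1$ induce at most $2^{-d}m_H$ edges.
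\end{lemma}

\begin{proof}
We first describe one \textit{batch}. Apply Lemma~\ref{lem:simulate}. Orient each balanced edge toward the endpoint with smaller $\tau_v$, breaking ties toward larger $k_v$ and then by ID. Orient every other edge toward the endpoint with larger $k_v$. Set
\[
p_v=\begin{cases}\min\{1,q_v\}&\text{if }q(\Out(v))\le70f^2,\\0&\text{otherwise.}\end{cases}
\]
These weights are $70f^2$-sparse. A node is \textit{dominated} if $p(N(v))\ge1$. Any other node is \textit{kept} if $p_v\ge\min\{1,R/k_v\}$, and \textit{postponed} if not.

\smallskip\noindent\textit{Little is postponed.}
For $i=0,1$, form $B_{i+1}$ by adding to $B_i$ all nodes $v$ with at least $\deg(v)/(8R^2)$ neighbors in $B_i$. Then $\vol(B_{i+1})\le9R^2\vol(B_i)$, so $\vol(B_2)\le2^{-3d}m_H$. We show that all postponed nodes lie in $B_2$.

Let $v\notin B_1$, and consider its out-neighbors $u\notin B_0$ along balanced edges. They have $\tau_u\le\tau_v$, and so $y_u^b=y_u^{\tau_v}$. If $\tau_v\ge1$, these weights sum to at most $\lambda_v^{\tau_v}\le f\lambda_v^{\tau_v-1}\le4f^2$. If $\tau_v=0$, each of them is $1/k_u\le1/k_v$, and they sum to at most $1$. These nodes thus contribute at most $64f^2$ to $q(\Out(v))$.

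Fewer than $\deg(v)/(8R^2)$ balanced edges lead from $v$ into $B_0$, and each contributes at most $8R^2/k_v$. Each unbalanced out-edge contributes at most $8/k_v$. Altogether $q(\Out(v))\le64f^2+9\le70f^2$. Therefore
\begin{equation}\label{eq:notzero}
p_v\ge\min\{1,2y_v^b\}\qquad\text{for all }v\notin B_1 .
\end{equation}

Now suppose that $v\notin B_2$ is not dominated. All its neighbors have $p_u<1$, so by~\eqref{eq:notzero} those outside $B_1$ contribute less than $1/2$ to $\lambda_v^b$. Those in $B_1$ contribute at most $\frac{\deg(v)}{8R^2}\cdot\frac{R^2}{k_v}\le\frac18$. So the load of $v$ never exceeds $1$, and $y_v^b=R/k_v$. By~\eqref{eq:notzero}, $v$ is kept.

\smallskip\noindent\textit{The kept graph is small.}
For a kept node $v$ we have
\[
\sum_{u\in N(v),\ u\text{ kept}}R/k_u\le p(N(v))<1 .
\]
Thus $v$ has fewer than $k_v/R$ kept neighbors with $k_u\le k_v$, and the kept nodes induce at most $4m_H/R$ edges. The same inequality shows that the maximum degree falls by a factor of at least $R/2$. Both quantities therefore fall by a factor of at least $R/4\ge2^{\sqrt{d\phi}}$.

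\smallskip\noindent\textit{Combining batches.}
Run $\lceil(x+1)/\sqrt{d\phi}\,\rceil\le d+1$ batches. Each batch after the first works on the graph induced by the nodes kept in the previous one, with isolated nodes left out. At most $2^{-d-1}m_H$ edges remain at the end: if $x=d$ this follows from the edge count, and otherwise the maximum degree has dropped below $1$.

Let the final weight $p_u$ be the largest weight given to $u$ in any batch, and let $j(u)$ be the first batch that gave it. A node with final $p(N(v))<1$ was never dominated. An edge between two such nodes either remains at the end or was lost when an endpoint was postponed. There are at most $(2^{-d-1}+(d+1)2^{-3d})m_H\le2^{-d}m_H$ such edges.

Orient each edge in the support toward the endpoint with smaller $j(\cdot)$. If both endpoints have the same value, use the orientation from that batch. The out-neighbors of $u$ from batch $j(u)$ weigh at most $70f^2$. Those from any one earlier batch weigh less than $1$, because $u$ was kept in that batch. Hence $p$ is $(70f^2+d)$-sparse.
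\end{proof}

\subsection{Shattering with Limited Dependence}
On a graph of degree $F$, running $O(\log F)$ iterations of Ghaffari's algorithm~\cite{Gha16} leaves a given node undecided with probability $1/\poly(F)$. We need the much smaller bound $2^{-d}$. To get it we track tuples of about $d/\log F$ well-separated nodes. Thinning lets us make the nodes of a tuple behave almost independently with only $\ot(\log F+d/\log F)$ random bits per iteration.

\begin{lemma}\label{lem:mis}
Let $d$ be a budget, and let $H$ have maximum degree at most $F$, where $\log\log n\le\log F\le\min\{d,\log^{2/3}n\}$. Let the nodes have integer values $0\le\omega_v\le n^2$. We can deterministically find an independent set $I$ with $\omega(V(H)\setminus N^+(I))\le2^{-d}\omega(V(H))$ in $O((1+(\log^2F)/d)\log d)$ rounds and with $O(n)+|V(H)|2^{O(d)}$ total memory.
\end{lemma}

\begin{proof}
Define the constant $\alpha$ by $2^{-5\alpha}=639/640$, and put
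\[
t=\lceil d/\log F\rceil+\lceil4/\alpha\rceil,\qquad
T=\lceil(16/\alpha)\log F\rceil,\qquad
\ell=T+t,\qquad a_0=\lceil8\log\ell\rceil .
\]
All distances in this proof are measured in the original graph $H$. A \textit{witness} rooted at $v_1$ is a sequence $(v_1,\dots,v_t)$ in which consecutive nodes are at distance exactly $5$ and all pairs are at distance at least $5$. Each node is the root of at most $F^{5t}$ witnesses.

\smallskip\noindent\textit{The randomized process.}
Initially all nodes are alive and have weight $p_v=1/2$. Dead nodes have weight $0$. Write $\lambda_v=p(N(v))$, and call an alive node \textit{light} if $\lambda_v<2$. We run $T$ iterations with independent seeds. An iteration has three steps.
\begin{enumerate}
\item Thin the $\ell$-granular weights $p$ to temporary $a_0$-granular weights $\tilde p$, using $J=O(\log\ell)$ independent stages of Lemma~\ref{lem:thin}. Note that $\tilde p_u\le1/2$.
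\item Give each node $a_0+3$ bits from Lemma~\ref{lem:bias}(1), such that any $2t(a_0+3)$ bits are within $\ell^{-c't}$ of uniform, for a large constant $c'$. Mark $u$ if $\tilde p_u>0$ and its first $\log(8/\tilde p_u)$ bits are zero. A marked node without marked neighbors joins $I$, and its closed neighborhood dies.
\item Each survivor that was light at the start of the iteration sets $p_v\leftarrow\min\{2p_v,1/2\}$. Every other survivor halves $p_v$.
\end{enumerate}
An iteration uses $\kappa$ random bits, where we may assume that $\kappa\ge\log F$, and
\[
\kappa=O(\ell\log\ell)=O\big((\log F+d/\log F)\log d\big).
\]

\smallskip\noindent\textit{Survival of a witness.}
Fix the state at the start of an iteration. Let $L_v$ be the set of light nodes in $N^+(v)$, and call an alive node $v$ \textit{golden} if $p(L_v)\ge1/20$. We claim that if a witness is alive and has $j$ golden nodes, then all its nodes survive the iteration with probability at most $2\cdot2^{-5\alpha j}$.

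Consider the sets $L_v$ and $N(u)$, for golden nodes $v$ of the witness and $u\in L_v$. One of these deviates in some stage with probability at most $t(F+2)J2^{-2\ell}\le2^{-t-1}$. Fix an outcome of the thinning in which none does. By~\eqref{eq:drift} we have $\tilde p(L_v)\ge1/40$ and $\tilde p(N(u))\le3$. Choose a set $Y_v\subseteq L_v$ inside the support of $\tilde p$ with $1/40\le\tilde p(Y_v)\le1$. Let $X_u$ indicate that $u$ is marked, and define
\[
Q_v=\sum_{u\in Y_v}X_u\Big(1-\sum_{w\in(Y_v\cup N(u))\setminus\{u\},\ \tilde p_w>0}X_w\Big).
\]
The term of $u$ is positive only if $u$ is the sole marked node of $Y_v\cup N(u)$. This holds for at most one $u$, and it kills $v$. Hence $\ind{v\text{ survives}}\le1-Q_v$.

With uniform independent bits we would have $\E[Q_v]\ge\frac1{320}(1-\frac48)=\frac1{640}$. The polynomials of different nodes of the witness use disjoint sets of marks, so we would get $\E[\prod_v(1-Q_v)]\le2^{-5\alpha j}$, the product being over the golden nodes. By granularity each $Q_v$ has $O(2^{2a_0})=\ell^{O(1)}$ terms. The product therefore expands into $\ell^{O(t)}$ monomials with coefficients $\pm1$, each in at most $2t$ marks. For large $c'$ the generator changes its expectation by at most $2^{-t-1}$. The survival probability is thus at most $2^{-5\alpha j}+2^{-t}$, and the claim follows.

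\smallskip\noindent\textit{A potential.}
For an alive node let $\Psi_v=\log(1/p_v)+3\log\max\{1,\lambda_v\}$. This is nonnegative, and it increases by at most $4$ per iteration. If $v$ is not golden and survives, then $\Psi_v$ decreases by at least $1$. To see this, note that the new load of $v$ is at most $\lambda_v/2+1/10$. If $\lambda_v\ge2$, the change is at most $1+3\log0.55<-1$. If $\lambda_v<2$, then $v\in L_v$, so $p_v<1/20$ and $p_v$ doubles, while $\max\{1,\lambda_v\}$ does not grow.

Define
\[
\Phi=\sum_{\text{alive witnesses }(v_1,\dots,v_t)}\omega_{v_1}\,2^{\alpha(\Psi_{v_1}+\dots+\Psi_{v_t})}.
\]
Initially $\Phi\le F^{6t}\omega(V(H))$. In one iteration, the term of a witness with $j$ golden nodes is multiplied in expectation by at most
\[
2\cdot2^{-5\alpha j}\cdot2^{4\alpha j-\alpha(t-j)}=2^{1-\alpha t}.
\]

\smallskip\noindent\textit{Fixing the seeds.}
Each node gathers its ball of radius $15t$. This takes $O(\log d)$ rounds and $F^{O(t)}=2^{O(d)}$ words per node. We fix the seeds in phases of $r=\lceil d/\kappa\rceil\le t$ iterations, the last phase possibly being shorter. A phase has at most $d+\kappa$ seed bits. Since $\log d\le\log F\le\log^{2/3}n$, this is $O(d)+o(\log n)$, so seed search applies.

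From the current states in its ball, a node can compute for every seed the new terms of the witnesses rooted at it, because these depend on radius at most $5t+2r+1$. Nonzero terms lie between $1$ and $\poly(n)$, so they can be represented within a factor $2$ by short integers. A phase of $i$ iterations therefore multiplies $\Phi$ by at most $2\cdot2^{(1-\alpha t)i}\le2^{-\alpha ti/2}$. After each phase the states in all balls are refreshed in $O(1)$ rounds.

There are at most $1+T\kappa/d=O((1+(\log^2F)/d)\log d)$ phases. At the end,
\[
\Phi\le F^{6t}F^{-8t}\,\omega(V(H))\le2^{-d}\omega(V(H)).
\]
This also bounds the total value of the roots of alive witnesses.

\smallskip\noindent\textit{Small components.}
Call a component of the alive graph \textit{small} if it lies within distance $5t$ of one of its nodes. Each node can tell from its ball whether its component is small, and in that case it sees the whole component. We add to $I$ the lexicographically first MIS of each small component.

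It remains to show that every node $v$ of any other component is the root of an alive witness. Take an alive path from $v_1=v$ to a node at distance more than $5t$ from $v$. For $i<t$, let $v_{i+1}$ be the node that follows the last node of the path within distance $4$ of $v_i$. It exists because $v_i$ is within distance $5(i-1)$ of $v$. It is at distance exactly $5$ from $v_i$, and all later nodes of the path are at distance at least $5$ from $v_i$. So $(v_1,\dots,v_t)$ is an alive witness.
\end{proof}

\subsection{Deterministic 2-Ruling Sets}
Algorithm~\ref{alg:shrink} puts the pieces together. Its input is a graph $H$ without isolated nodes, a budget $d$, and an integer $1\le\phi\le\lceil d^{3/5}\rceil$.

\RestyleAlgo{boxruled}
\begin{algorithm2e}[ht]
\caption{\textsc{Shrink}$(H,d,\phi)$\label{alg:shrink}}
Compute weights $p$ by Lemma~\ref{lem:fractional}, and let $W=\{v: p(N(v))\ge1\}$\;
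Round $p$ to a set $Z$ by Lemma~\ref{lem:round}, with $a=\lceil\log n\rceil$ and $a_0=\lceil8\log\log n\rceil$\;
Each $v\in W$ that has a neighbor in $Z$ chooses one; let $\omega_z$ be the volume of the nodes that chose $z$\;
Apply Lemma~\ref{lem:fgg}(1) to $H[Z]$ to get an independent set $I_1$\;
Apply Lemma~\ref{lem:mis} to $H[Z\setminus N^+(I_1)]$ with values $\omega$ to get an independent set $I_2$\;
\Return{$I=I_1\cup I_2$}
\end{algorithm2e}

\begin{lemma}\label{lem:shrink}
Algorithm~\ref{alg:shrink} returns an independent set $I$ such that the nodes at distance more than $2$ from $I$ induce at most $2^{-d/2}m_H$ edges. It uses $O(n+m_H2^{Cd})$ total memory, for an integer constant $C\ge1$. With $x=\min\{d,\log\Delta\}$, its round complexity is
\begin{equation}\label{eq:time}
O\Big(\Big(\frac{x}{\sqrt{d\phi}}+\frac{\phi^2+(\log\log n)^2}{d}\Big)\log d+\log\log n\Big).
\end{equation}
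\end{lemma}

\begin{proof}
The graph $H[Z]$ has an orientation with out-degree $(2^\phi\log n)^{O(1)}$, and its arboricity is at most twice this out-degree. The graph in line~5 therefore has maximum degree at most some $F\ge\log n$ with $\log F=O(\phi+\log\log n)$. In particular $\log F=O(d)$ and $\log F\le\log^{2/3}n$, so Lemma~\ref{lem:mis} applies with budget $\max\{d,\lceil\log F\rceil\}=\Theta(d)$. The bounds on rounds and memory follow by adding those of the four lemmas used. The set $I$ is independent by construction.

A node $v$ at distance more than $2$ from $I$ is of one of three kinds. It may lie outside $W$, and such nodes induce at most $2^{-d}m_H$ edges. It may lie in $W$ and have no neighbor in $Z$, and such nodes have volume at most $2n^{-\gamma}m_H\le2^{1-d}m_H$. Or it may have chosen a neighbor outside $N^+(I)$, and such nodes have volume at most $2^{1-d}m_H$ by Lemma~\ref{lem:mis}. Together they induce at most $5\cdot2^{-d}m_H\le2^{-d/2}m_H$ edges.
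\end{proof}

Our algorithms maintain an output set $U$ and an active induced subgraph $H$. At the start, $U$ is the set of isolated nodes of $G$ and $H$ is the rest of $G$. To \textit{commit} an independent set $I$ of $H$, we add $I$ to $U$, delete from $H$ all nodes within distance $2$ of $I$, and move the nodes that have become isolated from $H$ to $U$. This takes $O(1)$ rounds.

No active node is ever adjacent to $U$, so $U$ stays independent. Every inactive node is within distance $2$ of $U$. Hence $U$ is a 2-ruling set as soon as $H$ has no edges.

\begin{theorem}\label{thm:main}
For every constant $0<\delta<1$, a 2-ruling set of a graph with $n$ nodes, $m$ edges, and maximum degree at most $\Delta$, where $\Delta\ge2$, can be computed deterministically in
\[
O\big(\log^{1/5}\Delta\cdot\log\log\Delta+(\log\log n)^2\big)
\]
MPC rounds, with $O(n^\delta)$ memory per machine and $O(m+n)$ total memory.
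\end{theorem}

\begin{proof}
We first free enough memory for the budget $d_0=\lceil\log\log n\rceil$. Let $f_0=2^{Cd_0+3}$ and $p_u=\min\{1,f_0/k_u\}$. Orienting edges toward larger $k_u$ shows that $p$ is $f_0$-sparse. A node with $p(N(v))<1$ has fewer than $k_v/f_0$ neighbors with $k_u\le k_v$, so such nodes induce at most $4m/f_0$ edges.

Let $W$ consist of all other nodes, and apply Lemma~\ref{lem:round} with $a=\lceil\log n\rceil$ and $a_0=\lceil8\log\log n\rceil$. The resulting set $Z$ induces a graph of arboricity $\poly(\log n)$. We compute an MIS of it by Lemma~\ref{lem:fgg}(2) and commit that MIS. All of this takes $O((\log\log n)^2)$ rounds and linear total memory. It leaves
\[
m_H\le4m/f_0+2mn^{-\gamma}\le m2^{-Cd_0}.
\]

Now start with $d=d_0$ and repeat the following while $H$ has edges. Let $x=\min\{d,\log\Delta\}$, commit the output of \textsc{Shrink}$(H,d,\lceil x^{3/5}\rceil)$, and set
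\[
d\leftarrow\min\big\{\lfloor(1+\tfrac1{2C})d\rfloor,\ \lfloor\gamma\log n\rfloor\big\}.
\]
A repetition divides $m_H$ by at least $2^{d/2}$ and multiplies $2^{Cd}$ by at most $2^{d/2}$. So $m_H2^{Cd}\le m$ always holds, and the total memory is $O(m+n)$. The budget grows geometrically and reaches its cap after $O(\log\log n)$ repetitions. After that, $O(1)$ repetitions remove all edges.

For our choice of $\phi$, the bound~\eqref{eq:time} becomes
\[
O\Big(x^{1/5}\sqrt{x/d}\,\log d+(\log\log n)^2\,\frac{\log d}{d}+\log\log n\Big).
\]
The last two terms sum to $O((\log\log n)^2)$ over all repetitions. The first term equals $d^{1/5}\log d$ while $d\le\log\Delta$, and it equals $(\log\Delta)^{7/10}d^{-1/2}\log d$ afterwards. As $d$ grows geometrically, both ranges sum to $O(1+\log^{1/5}\Delta\cdot\log\log\Delta)$.
\end{proof}

Applying Lemma~\ref{lem:fgg}(1) beforehand shows that Theorem~\ref{thm:main} also holds with $\Delta$ replaced by an upper bound on the arboricity. If slightly more total memory is available, we can instead start with a budget of order $\log n$.

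\begin{theorem}\label{thm:loglog}
For every constant $\eps>0$, a 2-ruling set can be computed deterministically in $O(\log\log n)$ MPC rounds with $O(m+n^{1+\eps})$ total memory in each of the following cases:
\begin{enumerate}
\item $\Delta\le2^{O(\log^{3/4}n)}$, and each machine has $O(n^\delta)$ memory for a constant $0<\delta<1$;
\item the graph is arbitrary, and each machine has $O(n/2^{\log^{3/4}n})$ memory.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $m\le n^{1+o(1)}$, so we can afford the budget $d=\lfloor\min\{\gamma,\eps/(2C)\}\log n\rfloor$. With $\phi=\lceil\sqrt d\,\rceil$ we have $x=O(d^{3/4})=O(\sqrt{d\phi})$, and the bound~\eqref{eq:time} is $O(\log\log n)$. Committing the outputs of $O(1)$ calls to \textsc{Shrink} removes all edges.

We reduce the second case to the first by the degree reduction of Pai and Pemmaraju~\cite{PP22}, with Lemma~\ref{lem:round} as the sampling step. Suppose that the active graph has maximum degree $\Delta\ge2^{2\log^{3/4}n}$. Let $a=\lfloor0.9\log\Delta\rfloor$ and $a_0=\lfloor0.1\log\Delta\rfloor$, and give every active node weight $2^{-a}$. These weights are $2\Delta^{0.1}$-sparse under any orientation. Let $W$ be the set of nodes of degree at least $\Delta^{0.9}$.

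In $O(1)$ rounds Lemma~\ref{lem:round} returns a set $Z$ of $O(n\Delta^{-0.8})$ nodes that induces $O(n\Delta^{-0.6})$ edges. This graph fits on one machine, which computes an MIS of it, and we commit that MIS. The volume of the nodes of degree at least $\Delta^{0.9}$ falls by a factor of at least $n^\gamma$. After $O(1)$ repetitions with the same value of $\Delta$, no such node is left.

Thus $O(1)$ rounds replace $\Delta$ by $\Delta^{0.9}$. After $O(\log\log n)$ rounds the maximum degree is below $2^{2\log^{3/4}n}$, and the first case applies.
\end{proof}

\section{Future Work}
The gap between our exponent $1/5$ and the randomized exponent $1/6$ of~\cite{KPP20} comes from Lemma~\ref{lem:mis}. If the term $(\log^2F)/d$ there could be replaced by $(\log F)/\sqrt d$, then the two phases of Algorithm~\ref{alg:shrink} would balance at $\phi=d^{2/3}$ and the gap would close.
The question of Pai and Pemmaraju~\cite{PP22}, whether $\poly(\log\log n)$ deterministic rounds suffice with sublinear memory, is answered here only for $\Delta\le2^{O(\log^{3/4}n)}$ and with $O(m+n^{1+\eps})$ total memory. For general graphs we do not know the answer even if randomness is allowed.

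\end{document}
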